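\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hX}{\widehat X}

\title{\bf Minimax estimation of arbitrarily ill-conditioned normal scatter matrices under cellwise and casewise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the scatter matrix of a $p$-variate normal distribution when a fraction $\epsilon$ of the cells and a fixed positive fraction $\delta$ of the cases are outliers, with $\epsilon+\delta$ bounded away from $1/2$. Error is measured relative to the true matrix, whose condition number is unrestricted. When $\epsilon p$ is large, no estimator has uniformly bounded Kullback--Leibler loss. We show that the damage can nevertheless be confined. From $n\ge Cp$ cases we construct an estimator that, with high probability, has bounded relative error in all but $O(\epsilon p)$ directions and equals the maximum likelihood estimator on clean data. If each of the $p$ terms of the Kullback--Leibler loss is capped at one and $\epsilon\ge3/p$, its maximum risk is of order $p\epsilon\log(1/\epsilon)+p^2/n$. This rate is minimax when the positions and values of the outliers are unrestricted. Under independent cellwise contamination with $\epsilon p$ large, it is minimax up to the logarithm. The estimator is defined by a search for which we have no efficient algorithm.
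\end{abstract}

\section{Introduction}\label{sec:intro}

A scatter matrix is most informative when the variables come close to satisfying linear relations. These relations are described by its small eigenvalues, so an estimate should be accurate \emph{relative} to the variance in each direction. Affine equivariant robust estimators provide such accuracy when the outliers are whole cases. It is much harder to obtain when the outliers are single cells, because one wrong cell can hide every relation in which its variable takes part.

\citet{alyz} called for estimators that resist both kinds of outliers. They measured performance by an affine invariant loss, and noted that pairwise methods miss finely shaped data and that a large condition number is unfavorable to their own proposal. We ask how accurate any estimator can be under both kinds of contamination, when nothing is assumed about the correlations and the number of cases is only a multiple of the number of variables.

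\subsection*{Contamination models}

Let $x_0\sim N_p(\mu,\Sigma)$, with $\Sigma$ positive definite. In the independent contamination model (ICM) of \citet{avyz} one observes
\begin{equation}\label{eq:icm}
x=(I-B)x_0+B\tilde x,\qquad B=\operatorname{diag}(B_1,\dots,B_p),
\end{equation}
where the $B_j$ are Bernoulli$(\epsilon)$ and $x_0,\tilde x,B_1,\dots,B_p$ are independent. Casewise outliers then turn the law $H$ of $x$ into $(1-\delta)H+\delta\widetilde H$, with $\widetilde H$ arbitrary.

We work with a larger family. Let $\mathscr G_{\epsilon,\delta}(\mu,\Sigma)$ consist of all mixtures $(1-\delta)H+\delta\widetilde H$ in which $H$ is the law of a vector $x$, defined jointly with $x_0$, such that
\begin{equation}\label{eq:G}
P(x_j\ne x_{0j})\le\epsilon,\qquad 1\le j\le p.
\end{equation}
The positions and values of the outlying cells may now depend on each other and on $x_0$. Neighborhoods of type (\ref{eq:G}) were studied for location by \citet{liu}.

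\subsection*{Counting the lost directions}

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\hS\Sigma^{-1}$. The loss used by \citet{alyz} is the Kullback--Leibler or LRT distance $\sum_k(\lambda_k-1-\log\lambda_k)$. A single extreme eigenvalue makes it arbitrarily large, so it does not distinguish an estimator that fails in one direction from one that fails in all. We therefore use
\begin{equation}\label{eq:loss}
K_t(\hS,\Sigma)=\#\{k:|\log\lambda_k|>t\},\qquad
D_q(\hS,\Sigma)=\sum_{k=1}^p\min(1,|\log\lambda_k|^q),
\end{equation}
for $t\ge0$ and $q=1,2$. These quantities are affine invariant. We call $K_t$ the number of directions \emph{lost} at level $t$. Up to absolute factors, $D_2$ is the LRT distance with each term capped at one. The larger loss $D_1$ is more sensitive to small errors. Theorem \ref{thm:lost} shows that without a cap no uniform bound is possible.

The known limits on cellwise robustness mostly concern restricted classes of estimators. \citet{avyz} showed that the usual affine equivariant location estimators break down by $\epsilon=1-0.5^{1/p}$. \citet{challenges} showed that a scatter estimator which is singular whenever the data lie in a hyperplane implodes at about $\epsilon=1/p$.

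On the positive side, \citet{alyz} proposed the two-step generalized S-estimator (2SGS) and proved its consistency on clean data. \citet{lyz} added a bivariate filter. The cellwise MCD of \citet{cellmcd} has a high breakdown value, and is defined with a lower bound on the eigenvalues of the estimate. Recent proposals include \citet{centofanti} and \citet{ghosh}, and \citet{review} survey the area. \citet{lohtan} and \citet{lounici} bound the error in the entrywise and operator norms, which do not control the relative error of small eigenvalues. Robust principal component analysis recovers subspaces from corrupted cells, under low rank together with incoherence or randomly placed errors \citep{candes,kong}. We know of no earlier bound on the relative error that is uniform in $\Sigma$ when $\epsilon p$ is large.

Section \ref{sec:est} defines our estimator. Section \ref{sec:upper} shows that, for normal data with $n\ge Cp$, it loses $O(\epsilon p)$ directions, and bounds its error in the others. Section \ref{sec:lower} gives the minimax rates for $D_1$ and $D_2$ over $\mathscr G_{\epsilon,\delta}$ when $\epsilon\ge3/p$, together with lower bounds on the number of lost directions. It also shows that 2SGS can lose all but $\lfloor1/\epsilon\rfloor$ directions. Section \ref{sec:concl} discusses what remains open, and Section \ref{sec:app} is an Appendix with the proofs.

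\section{Estimation by repairing the data table}\label{sec:est}

The construction rests on the following observation. Suppose that two tables $X$ and $\hX$ differ in few cells, and put $W=\hX-X$. The least squares regressions of $X$ and of $\hX$ on $W$ have \emph{the same residuals}. If no sparse table explains much of $X$ or of $\hX$, then both sample covariance matrices are close to the covariance matrix of these residuals, and hence to each other. How much is explained is measured by canonical correlations, which do not change under affine transformations of the response. This removes the condition number from the problem.

Given the observed $n\times p$ table $Y$, we proceed as follows.
\begin{enumerate}[leftmargin=*,label=\bfseries Step \Roman*.]
\item \emph{Repair.} Replace a limited number of rows, and as few other cells as possible, to obtain a table that no sparse table explains well.
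\item \emph{Estimation.} Compute the sample mean and covariance matrix of the repaired table.
\end{enumerate}

Moving the data to a nearby well-behaved sample is a standard principle \citep{donoholiu,scv}, and (R1) below is a stability condition of the kind used for casewise outliers by \citet{dkklms}. The new ingredients are (R2) and (R3). They are quantitative relatives of matrix rigidity \citep{valiant} and of the inner dimension of \citet{paturi}; see also \citet{dgw}. A connection between rigidity and robust principal components appears in \citet{tanner}.

\subsection{Regular tables}

Fix $\epsilon_0,\delta_0>0$ with $\epsilon_0+\delta_0<1/2$, and fix $\eta\in(0,1]$. Put
\[
\beta=1-2\epsilon_0-2\delta_0,\qquad h(w)=w\log(e/w),\quad h(0)=0.
\]
The function $h$ is increasing and concave on $[0,1]$.

For a table $X$ and a set $J$ of rows, let $X_J$ be the corresponding subtable. Let $\ave(X_J)$ be its sample mean and $S(X_J)$ its sample covariance matrix, with divisor $|J|$. For a $|J|\times p$ table $W$, let $P_W$ be the orthogonal projection on the span of the constant vector $\mathbf 1$ and the columns of $W$. Define
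\[
S(X_J\mid W)=X_J'(I-P_W)X_J/|J|.
\]
Then $0\preceq S(X_J\mid W)\preceq S(X_J)$. We write the eigenvalues of $S(X_J\mid W)S(X_J)^{-1}$ as $1-r_1^2\le\dots\le1-r_p^2$. The $r_k$ are the sample canonical correlations between $X_J$ and $W$.

Given $\kappa\ge1$, we call $X$ \emph{regular} if $S(X)$ is positive definite and the following conditions hold for every $J$ with $|J|\ge\beta n$ and every $|J|\times p$ table $W$. The number of nonzero cells of $W$ is written $wnp$.
\begin{enumerate}[label=(R\arabic*)]
\item $S(X_J)\succeq S(X)/\kappa$ and $D_2(S(X_J),S(X))\le\kappa(1+p^2/n)$.
\item $\sum_k r_k^2\le\kappa\{ph(w)+1+p^2/n\}$.
\item $-\log(1-r_k^2)\le\kappa\{1+ph(w)/k\}$ whenever $1\le k\le p$ and $k|J|\ge(1+\eta)wnp$.
\end{enumerate}
Regularity is preserved when an invertible affine map is applied to all the cases.

\begin{proposition}\label{prop:reg}
There is $\kappa=\kappa(\beta,\eta)$ with the following property. Let the rows of $X$ be independent $N_p(\mu,\Sigma)$, with $n\ge16p/(\beta\eta)$. With probability at least $1-6e^{-n/2}$, the table $X$ is regular and
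\begin{equation}\label{eq:clean}
\begin{gathered}
\Sigma/\kappa\preceq S(X)\preceq9\Sigma,\qquad D_2(S(X),\Sigma)\le\kappa(1+p^2/n),\\
(\ave(X)-\mu)'\Sigma^{-1}(\ave(X)-\mu)\le9.
\end{gathered}
\end{equation}
\end{proposition}

\noindent{\bf Proof:} Given in Section \ref{app:reg}. We use this value of $\kappa$ from now on.

\subsection{The estimator}

A \emph{repair} of $Y$ is a pair $(\hX,L)$ consisting of a regular table $\hX$ and a set $L$ of at most $\delta_0n$ rows, such that outside $L$ the tables $\hX$ and $Y$ differ in at most $\epsilon_0n$ cells of each column. Choose a repair that minimizes the number of differing cells outside $L$ and, subject to this, minimizes $|L|$. Define
\begin{equation}\label{eq:est}
\hmu=\ave(\hX),\qquad\hS=S(\hX).
\end{equation}
Our results hold for every minimizer. The regular tables form a $\sigma$-compact set, so a minimizer can be selected measurably. If there is no repair, put $(\hmu,\hS)=(0,I)$. Only the upper limits $\epsilon_0$ and $\delta_0$ enter the definition, and the actual contamination levels need not be known.

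\section{Accuracy of the estimator}\label{sec:upper}

We make two assumptions.

\begin{assumption}\label{as:normal}
The rows of the clean table $X$ are independent $N_p(\mu,\Sigma)$, and $n\ge16p/(\beta\eta)$.
\end{assumption}

\begin{assumption}\label{as:cont}
The table $Y$ is obtained from $X$ by replacing at most $\delta_0n$ rows and at most $\epsilon np$ cells in the other rows, where $0\le\epsilon\le\epsilon_0$. No column contains more than $\epsilon_0n$ of these cells.
\end{assumption}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\epsilon_0,\delta_0,\eta$, with the following property. Under Assumption \ref{as:normal}, with probability at least $1-6e^{-n/2}$, the statements below hold simultaneously for all $\epsilon$ and $Y$ that satisfy Assumption \ref{as:cont}.
\begin{enumerate}[(i)]
\item The scatter estimate satisfies
\begin{align*}
D_2(\hS,\Sigma)&\le C\{ph(\epsilon)+1+p^2/n\},\\
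D_1(\hS,\Sigma)&\le C\{ph(\epsilon)+\sqrt p+p\sqrt{p/n}\}.
\end{align*}
\item For every positive integer $k\ge2(1+\eta)\epsilon p/(1-2\delta_0)$,
\[
K_t(\hS,\Sigma)\le2(k-1)\qquad\text{at}\quad t=C\{1+ph(\epsilon)/k\}.
\]
\item There is a vector $u$ with at most $6\epsilon p/(1-2\delta_0)$ nonzero entries such that
\[
(\hmu-\mu-u)'(\hS+\Sigma)^{-1}(\hmu-\mu-u)\le C\{ph(\epsilon)+1+p^2/n\}.
\]
\item For every variable $j$, $(\hmu_j-\mu_j)^2\le C\Sigma_{jj}$ and $1/C\le\hS_{jj}/\Sigma_{jj}\le C$.
\item If $Y=X$, then $(\hmu,\hS)$ is the maximum likelihood estimate.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{app:upper}.

\begin{remark}\label{rem:count}
Take the smallest $k$ allowed in (ii). If $\epsilon>0$, at most
\begin{equation}\label{eq:count}
4(1+\eta)\epsilon p/(1-2\delta_0)
\end{equation}
directions are lost at level $2C\log(e/\epsilon)$. If there are only casewise outliers, no direction is lost at level $C$. Also, $K_t\le D_1/t$ for $0<t\le1$. Hence at least $99\%$ of the $|\log\lambda_k|$ are at most $100C\{h(\epsilon)+p^{-1/2}+\sqrt{p/n}\}$, provided this number is at most one.
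\end{remark}

\begin{remark}
For fixed $p$ and clean normal data, (v) and the Borel--Cantelli lemma show that the estimator almost surely equals the maximum likelihood estimator for all large $n$. It is therefore strongly consistent and fully efficient.
\end{remark}

\section{Lower bounds and comparison with 2SGS}\label{sec:lower}

For an independent sample of size $n$, define the minimax risk
\[
\mathcal R_q=\inf_{\widetilde\Sigma}\ \sup_{\mu,\Sigma}\ \sup_{G\in\mathscr G_{\epsilon,\delta}(\mu,\Sigma)}E_G\,D_q(\widetilde\Sigma,\Sigma).
\]
The infimum is over all positive definite estimators, with no equivariance requirement.

\begin{theorem}\label{thm:minimax}
Fix $\epsilon_1,\delta_1>0$ with $\epsilon_1+\delta_1<1/2$. Suppose that $3/p\le\epsilon\le\epsilon_1$, $0\le\delta\le\delta_1$ and $n\ge Cp$. Then
\[
\mathcal R_2\asymp p\,\epsilon\log(1/\epsilon)+p^2/n.
\]
If in addition $\delta=\delta_1$ or $\epsilon\ge p^{-1/2}$, then
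\[
\mathcal R_1\asymp p\,\epsilon\log(1/\epsilon)+\sqrt p+p\sqrt{p/n}.
\]
Here $C$ and the implied constants depend only on $\epsilon_1,\delta_1$. Both rates are attained by (\ref{eq:est}), with tuning constants that depend only on $\epsilon_1,\delta_1$.
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{app:minimax}.

\medskip
The logarithm comes from the freedom to choose positions. In the proof, about one outlier in a block of $1/\epsilon$ variables doubles the variance in a number of directions of order $\log(1/\epsilon)$, and the contaminated distribution is again exactly normal. The next result shows that a loss of order $\epsilon p$ occurs already under ICM, whatever the distribution of the outlying values.

\begin{theorem}\label{thm:lost}
Let $0<\epsilon<1/2$ and $0\le\delta<1/2$, and let $m\le p/2$ be a positive integer. Fix $t>0$, a sample size $n$ and an estimator $\widetilde\Sigma$. In each of the following cases there are $\Sigma$ and $G=(1-\delta)H+\delta\widetilde H\in\mathscr G_{\epsilon,\delta}(0,\Sigma)$ such that $P_G\{K_t(\widetilde\Sigma,\Sigma)\ge m\}\ge1/2$.
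\begin{enumerate}[(a)]
\item $P\{\mathrm{Bin}(p,\epsilon)<m\}<\delta$. In this case $H$ can be taken to be the ICM law (\ref{eq:icm}), with any prescribed distribution for $\tilde x$.
\item $m<2(1-\delta)\epsilon p/(1-2\delta)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{app:lost}.

\begin{remark}
By (a) with $m=1$, no estimator keeps the LRT distance bounded uniformly in $\Sigma$ once $(1-\epsilon)^p<\delta$. By Chebyshev's inequality, (a) allows any $m\le\epsilon p-\sqrt{\epsilon p/\delta}$. The terms of Theorem \ref{thm:minimax} that do not involve $\epsilon$ are obtained from clean samples and casewise outliers, and these arguments apply under ICM too, because (\ref{eq:icm}) with a fixed law of $\tilde x$ cannot increase divergences. Thus, for $\epsilon p\ge16/\delta$, our estimator is minimax up to the factor $\log(1/\epsilon)$ under ICM with casewise outliers.
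\end{remark}

\begin{remark}
In $\mathscr G_{\epsilon,\delta}$, the expected fraction of the table that is replaced cellwise is at most $(1-\delta)\epsilon$. With this fraction in place of $\epsilon$, the bound (\ref{eq:count}) tends to twice the bound in (b) as $\eta\to0$ and $\delta_0\to\delta$.
\end{remark}

Finally, consider 2SGS as defined by \citet{alyz}. It uses a univariate filter based on the median, the normalized MAD and a normal reference distribution, followed by the bisquare generalized S-estimator with $b=1/2$. Denote its scatter estimate by $\hS_{\mathrm{2SGS}}$.

\begin{proposition}\label{prop:2sgs}
Let $0<\epsilon<1/2$ and $p>\lfloor1/\epsilon\rfloor$. For every $t>0$ there are $\Sigma$ and an ICM law (\ref{eq:icm}), without casewise outliers, under which almost surely
\[
K_t(\hS_{\mathrm{2SGS}},\Sigma)\ge p-\lfloor1/\epsilon\rfloor\quad\text{for all large }n.
\]
\end{proposition}

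\noindent{\bf Proof:} Given in Section \ref{app:2sgs}.

\section{Conclusions}\label{sec:concl}

For fixed $\epsilon$ and large $p$, cellwise outliers reach almost every case. At the normal model they need only reach a fraction of order $\epsilon$ of the directions, however ill-conditioned the scatter matrix is. In the loss $D_2$, and for $\epsilon\ge3/p$, an additional fixed fraction of casewise outliers changes the minimax risk by at most a constant factor.

Three questions remain. The first is computational. We do not know how to find a repair, or even verify regularity, in polynomial time, and we have not tried to make $\kappa$ small enough for practical use. The second is whether the factor $\log(1/\epsilon)$ is needed under ICM itself. The third is the exact constant in the number of lost directions, for which our bounds in $\mathscr G_{\epsilon,\delta}$ differ by a factor of two.

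\section{Appendix: Proofs}\label{sec:app}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\TV$ for total variation distance. The positive constants $c$ and $C$ may change from line to line and depend at most on the tuning constants. We use Gaussian concentration, Dudley's entropy bound and standard bounds on nets and on norms of random matrices, all as in \citet{vershynin}.

\subsection{Two lemmas}

\begin{lemma}\label{lem:chain}
\begin{enumerate}[(a)]
\item For positive definite $A_0,\dots,A_\ell$ and $t_1,\dots,t_\ell\ge0$,
\begin{align*}
K_{t_1+\dots+t_\ell}(A_0,A_\ell)&\le\sum_iK_{t_i}(A_{i-1},A_i),\\
D_q(A_0,A_\ell)&\le\ell^q\sum_iD_q(A_{i-1},A_i).
\end{align*}
\item Let $A$ and $B$ be positive definite, with $0\preceq R\preceq A$ and $R\preceq B$. Let $a_k$ and $b_k$ be the eigenvalues of $RA^{-1}$ and $RB^{-1}$. Then
\begin{align*}
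K_t(A,B)&\le\#\{k:a_k<e^{-t}\}+\#\{k:b_k<e^{-t}\},\\
D_1(A,B)&\le2\sum_k(1-a_k)+2\sum_k(1-b_k).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_t^+(A,B)$ count the eigenvalues of $AB^{-1}$ above $e^t$, so that $K_t(A,B)=K_t^+(A,B)+K_t^+(B,A)$. By the Courant--Fischer theorem, $K_t^+(A,B)$ is the least codimension of a subspace on which $x'Ax\le e^tx'Bx$. Intersecting such subspaces gives the first inequality in (a). The second follows by taking $t_i=t/\ell$ in the identity $D_q=\int_0^1qt^{q-1}K_t\,dt$.

For (b), we have $x'Ax\le e^tx'Rx\le e^tx'Bx$ on a subspace of codimension $\#\{k:a_k<e^{-t}\}$. Exchanging $A$ and $B$ gives the first inequality. For the second, integrate over $0\le t\le1$ and use $\min(1,-\log a)\le2(1-a)$ for $0\le a\le1$.
\end{proof}

We need a covering bound that depends neither on the size of the parameters nor on the ambient dimension. A theorem of \citet{warren} states that $\ell\ge v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(4ed\ell/v)^v$ sign vectors in $\{-1,1\}^\ell$. We combine it with the random separation argument of \citet{dudley}.

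\begin{lemma}\label{lem:pack}
Let $f:\mathbb R^v\to\mathbb R^M$ have polynomial coordinates of degree at most two, and let $0<s\le1$. A set of unit vectors in $f(\mathbb R^v)$ with mutual distances at least $s$ has at most $\{C_0s^{-1}\log(e/s)\}^v$ elements, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Suppose that the set has $Q\ge2$ elements. Put $\ell=v+\lceil2\pi s^{-1}\log Q\rceil$ and draw independent standard normal vectors $g_1,\dots,g_\ell\in\mathbb R^M$. Two elements form an angle of at least $s$, so each hyperplane $g_i^\perp$ separates them with probability at least $s/\pi$. The probability that some pair is never separated is at most $\binom Q2e^{-\ell s/\pi}\le1/2$. Hence, for some choice of the $g_i$, the polynomials $g_i'f$ realize $Q$ distinct sign vectors without zero entries.

With $x=Q^{1/v}$, Warren's theorem gives $x\le8e(2+2\pi s^{-1}\log x)$. Since $\log x\le2\sqrt x$, this implies $x\le C/s^2$. Substituting this into the right side proves the lemma.
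\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}\label{app:reg}

By affine invariance we may take $X=Z$, a table of independent standard normal variables. Since $p\le n$, the event
\[
\mathcal E=\{\|Z\|\le3\sqrt n\}
\]
has probability at least $1-e^{-n/2}$. All row sets $J$ below have $|J|\ge\beta n$.

For a set $\Omega\subset J\times\{1,\dots,p\}$ of $N$ cells and for $1\le k\le p$, define
\[
\mathcal C(J,\Omega,k)=\{\mathbf 1a'+WA:\ W\text{ vanishes outside }\Omega,\ a\in\mathbb R^k,\ A\in\mathbb R^{p\times k}\}.
\]
This is a cone in $\mathbb R^{|J|\times k}$. It is the image of a quadratic map in $v=N+(p+1)k$ variables. Put $H_N=np\,h(N/(np))$, so that $H_N\ge N$. For a given $N$ there are at most $2^n\binom{np}N\le2^ne^{H_N}$ pairs $(J,\Omega)$.

\medskip\noindent\emph{Part 1: residuals are not too small.} Fix $(J,\Omega,k)$ with $M:=k|J|\ge(1+\eta)N$, and let $0<s\le1$. Let $\mathcal B$ be the event that $\mathcal E$ holds and that, for some $W$ vanishing outside $\Omega$, the $k$th smallest eigenvalue of $Z_J'(I-P_W)Z_J$ is at most $s^2n$.

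On $\mathcal B$ there is a $p\times k$ matrix $O$ with orthonormal columns such that $U=P_WZ_JO$ satisfies
\[
U\in\mathcal C(J,\Omega,k),\qquad\|U\|_F\le3\sqrt{nk},\qquad\|Z_JO-U\|_F\le s\sqrt{nk}.
\]
The matrices with orthonormal columns contain an $s$-net, in operator norm, of size at most $(3/s)^{pk}$. By Lemma \ref{lem:pack} and a grid of radii, the part of the cone with norm at most $3\sqrt{nk}$ has an $s\sqrt{nk}$-net of size at most $\{Cs^{-1}\log(e/s)\}^{v+1}$. Both nets are deterministic. On $\mathcal B$, some pair $(O_0,U_0)$ from these nets satisfies
\[
\|Z_JO_0-U_0\|_F\le5s\sqrt{nk}\le5s\sqrt{M/\beta}.
\]
The matrix $Z_JO_0$ is standard normal in $\mathbb R^M$, and the unit ball of $\mathbb R^M$ has volume at most $(2\pi e/M)^{M/2}$. For a fixed pair, the last event therefore has probability at most $(Cs)^M$.

Since $\eta\le1$ and $n\ge16p/(\beta\eta)$,
\[
v+1+pk\le N+4pk\le(1-\eta/2)M+\frac{4p}{\beta n}M\le(1-\eta/4)M.
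\]
It follows that
\[
P(\mathcal B)\le(Cs)^M\{Cs^{-1}\log(e/s)\}^{(1-\eta/4)M}\le(Cs^{\eta/8})^M.
\]
Take $s=\exp[-C_1\{1+H_N/(nk)\}]$. As $M\ge\beta nk$, a large enough $C_1=C_1(\beta,\eta)$ gives $P(\mathcal B)\le\exp(-2H_N-2nk)$. The sum over all $(J,\Omega,k)$ is at most
\[
\sum_{N\ge0}e^{-N}\sum_{k\ge1}2^ne^{-2nk}\le2e^{-n}.
\]

Suppose that $\mathcal E$ holds and that none of the events $\mathcal B$ occurs. Since $|J|S(Z_J)\preceq9nI$, we obtain $1-r_k^2\ge s^2/9$. With $w=N/(np)$ we have $H_N/(nk)=ph(w)/k$, so (R3) holds. The case $N=0$, $k=1$ also gives
\begin{equation}\label{eq:spec}
cI\preceq S(Z_J)\preceq(9/\beta)I\quad\text{for all }J.
\end{equation}

\medskip\noindent\emph{Part 2: sparse tables explain little.} Define
\[
\Gamma(J,\Omega)=\sup\{\operatorname{tr}(U'Z_J):U\in\mathcal C(J,\Omega,p),\ \|U\|_F=1\}.
\]
If $W$ vanishes outside $\Omega$, then $P_WZ_J$ belongs to this cone, and so $\|P_WZ_J\|_F\le\Gamma(J,\Omega)$. Lemma \ref{lem:pack} and Dudley's bound give $E\,\Gamma(J,\Omega)\le C\sqrt{N+p^2}$. Moreover, $\Gamma(J,\Omega)$ is a $1$-Lipschitz function of $Z$. It exceeds its mean by $2\sqrt{H_N+n}$ with probability at most $\exp(-2H_N-2n)$. Summing over $(J,\Omega)$, we find that outside an event of probability $2e^{-n}$,
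\[
\|P_WZ_J\|_F^2\le C(H_N+p^2+n)
\]
for all $J$, all $N$ and all $W$ with $N$ nonzero cells. Now $S(Z_J)-S(Z_J\mid W)\preceq Z_J'P_WZ_J/|J|$. Together with (\ref{eq:spec}), this gives
\[
\sum_kr_k^2\le C\|P_WZ_J\|_F^2/n\le C\{ph(w)+1+p^2/n\},
\]
which is (R2).

\medskip\noindent\emph{Part 3: deletion of rows.} Let $f_J(Z)=\|S(Z_J)-I\|_F$. The second moments of the Wishart distribution give $Ef_J(Z)^2\le2p^2/|J|$. Let $\Pi$ be the Frobenius projection on the convex set of tables with operator norm at most $3\sqrt n$. Then $f_J\circ\Pi$ is Lipschitz with constant $6/(\beta\sqrt n)$. It equals $f_J$ on $\mathcal E$, so Markov's inequality shows that its median is at most $Cp/\sqrt n$. It exceeds its median by $12/\beta$ with probability at most $e^{-2n}$.

Thus on $\mathcal E$, outside an event of probability $e^{-n}$, we have $f_J(Z)^2\le C(1+p^2/n)$ for all $J$. By (\ref{eq:spec}), $D_2(S(Z_J),I)\le Cf_J(Z)^2$. Lemma \ref{lem:chain}(a) and (\ref{eq:spec}) now give (R1). Taking $J$ to be the set of all rows, and using $\mathcal E$, gives (\ref{eq:clean}). The total failure probability is at most $e^{-n/2}+5e^{-n}\le6e^{-n/2}$. \qed

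\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We work on the event of Proposition \ref{prop:reg}, and the argument is deterministic. The clean table $X$, together with the set of replaced rows, is a repair of $Y$. The selected repair $(\hX,L)$ therefore changes at most $\epsilon np$ cells outside $L$. If $Y=X$, it changes no cell and has $L=\emptyset$, which proves (v).

Let $J$ be the set of rows that were not replaced casewise and are not in $L$. Then $|J|\ge(1-2\delta_0)n$. The table $W=\hX_J-X_J$ has at most $2\epsilon np$ nonzero cells, and at most $2\epsilon_0n$ in each column. Since $(I-P_W)W=0$,
\begin{equation}\label{eq:key}
S(\hX_J\mid W)=S(X_J\mid W)=:R.
\end{equation}
We also use the following fact, valid for any table $T$ and any row set $J'$ with $|J'|\ge\beta n$:
\begin{equation}\label{eq:sub}
S(T_{J'})+\{\ave(T_{J'})-\ave(T)\}\{\ave(T_{J'})-\ave(T)\}'\preceq S(T)/\beta.
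\end{equation}

\medskip\noindent\emph{Proof of (i) and (ii).} Consider the chain of matrices
\[
\hS,\qquad S(\hX_J),\qquad S(X_J),\qquad S(X),\qquad\Sigma.
\]
By (R1), (\ref{eq:sub}) and (\ref{eq:clean}), the first, third and fourth links satisfy $K_C=0$ and $D_2\le C(1+p^2/n)$. For these links we also have $D_1\le\sqrt{pD_2}\le C(\sqrt p+p\sqrt{p/n})$.

For the second link, apply Lemma \ref{lem:chain}(b) with the matrix $R$ of (\ref{eq:key}). Both tables satisfy (R2), and $h(2\epsilon)\le2h(\epsilon)$. Hence
\[
D_2(S(\hX_J),S(X_J))\le D_1(S(\hX_J),S(X_J))\le C\{ph(\epsilon)+1+p^2/n\}.
\]
Since $p\le n$, Lemma \ref{lem:chain}(a) proves (i).

In (ii) we may assume $k\le p$, because $K_t\le p$. We have $k|J|\ge(1+\eta)2\epsilon np$, so (R3) applies to both tables. With $t_0=\kappa\{1+2ph(\epsilon)/k\}$, each table has at most $k-1$ values $1-r_i^2$ below $e^{-t_0}$. Lemma \ref{lem:chain}(b) gives $K_{t_0}\le2(k-1)$ for the second link, and Lemma \ref{lem:chain}(a) proves (ii).

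\medskip\noindent\emph{Proof of (iii).} Put $A=S(\hX_J)+S(X_J)$ and $d=\ave(\hX_J)-\ave(X_J)$. For $i\in J$, let $u_i$ minimize $(d-u)'A^{-1}(d-u)$ among the vectors $u$ whose support lies in that of the row $w_i$ of $W$. Put $v_i=d-u_i$. The normal equations give $v_i'A^{-1}u_i=v_i'A^{-1}w_i=0$, and so
\[
v_i'A^{-1}v_i=v_i'A^{-1}(d-w_i).
\]
Let $U$ and $V$ be the tables with rows $u_i$ and $v_i$. Let $X^c$ and $\hX^c$ be $X_J$ and $\hX_J$ centered at their own means. The vectors $d-w_i$ are the rows of $X^c-\hX^c$, and $P_UV=V$. Summing the last display over $i$ and applying the Cauchy--Schwarz inequality gives
\[
\|VA^{-1/2}\|_F\le\|P_UX^cA^{-1/2}\|_F+\|P_U\hX^cA^{-1/2}\|_F.
\]
Since $A\succeq S(X_J)$, the square of the first term is at most $|J|\sum_kr_k^2$, where the $r_k$ are the canonical correlations between $X_J$ and $U$. The second term is bounded in the same way. The table $U$ has at most $2\epsilon np$ nonzero cells. By (R2), the average of $v_i'A^{-1}v_i$ over $J$ is therefore at most $C\{ph(\epsilon)+1+p^2/n\}$.

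The average support size of $u_i$ is at most $2\epsilon p/(1-2\delta_0)$. By Markov's inequality there is a row $i$ in which both quantities are at most three times their averages. Take $u=u_i$. By (\ref{eq:sub}) and (\ref{eq:clean}), $A\preceq C(\hS+\Sigma)$. By the same inequalities, each term on the right of
\[
\hmu-\mu-d=\{\hmu-\ave(\hX_J)\}+\{\ave(X_J)-\ave(X)\}+\{\ave(X)-\mu\}
\]
has length at most $C$ in the metric $(\hS+\Sigma)^{-1}$. This proves (iii).

\medskip\noindent\emph{Proof of (iv).} Column $j$ of $\hX$ agrees with column $j$ of $X$ on a set $J'$ of at least $\beta n$ rows. On $J'$ the two columns have the same mean and variance. Applying (R1) and (\ref{eq:sub}) to both tables gives
\[
\frac\beta\kappa\le\frac{\hS_{jj}}{S(X)_{jj}}\le\frac\kappa\beta,\qquad
|\hmu_j-\ave(X)_j|\le\frac{\hS_{jj}^{1/2}+S(X)_{jj}^{1/2}}{\sqrt\beta}.
\]
Now (iv) follows from (\ref{eq:clean}). \qed

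\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

The main step is the next lemma. It starts from the soft covering idea of \citet{wyner} and corrects the resulting approximation to an exact equality of laws.

\begin{lemma}\label{lem:block}
Let $b\ge4$ be an integer and let $m=\lfloor\log_4b\rfloor$. There are positive definite $b\times b$ matrices $\Sigma_0$ and $\Sigma_1$ such that $\Sigma_1\Sigma_0^{-1}$ has $m$ eigenvalues equal to $2$, and there is a coupling of $x\sim N_b(0,\Sigma_0)$ and $y\sim N_b(0,\Sigma_1)$ with $P(x_j\ne y_j)\le3/b$ for every $j$.
\end{lemma}

\begin{proof}
Let $\varphi_\tau$ be the density of $N_m(0,\tau I)$. Draw independent $a_1,\dots,a_b$ from $\varphi_1$, and put $f(z)=b^{-1}\sum_j\varphi_1(z-a_j)$. Gaussian integration gives
\[
E\varphi_1(z-a_1)=\varphi_2(z),\qquad E\int\frac{\varphi_1(z-a_1)^2}{\varphi_2(z)}\,dz=2^m.
\]
The expected $\chi^2$ divergence of $f$ from $\varphi_2$ is therefore $(2^m-1)/b$. Fix $a_1,\dots,a_b$ such that this divergence is at most $2^m/b$ and any $m$ of the $a_j$ are linearly independent. Since $b\ge4^m$,
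\[
\TV(f,\varphi_2)\le\tfrac12\,2^{-m/2}\le1/m.
\]

Let $g\sim N_m(0,I)$, and let $\ell$ be independent of $g$ and uniform on $\{1,\dots,b\}$. Then $g+a_\ell$ has density $f$. By maximal coupling, there is $g^*\sim N_m(0,2I)$ with $P(g^*\ne g+a_\ell)\le1/m$. Let $A$ be the $m\times b$ matrix with columns $a_j$. Choose independently a uniform $m$-subset of $\{1,\dots,b\}$, and let $\zeta$ be the unique vector supported on it with $A\zeta=g^*-g-a_\ell$. Put $\xi=e_\ell+\zeta$, where $e_\ell$ is the $\ell$th coordinate vector. Then
\[
g+A\xi=g^*,\qquad P(\xi_j\ne0)\le\frac1b+\frac1m\cdot\frac mb=\frac2b.
\]

Choose a $(b-m)\times b$ matrix $F$ whose rows complete those of $A$ to a basis. For $s>0$, let $T_s$ be the invertible matrix obtained by stacking $A$ on $sF$. Let $z\sim N_{b-m}(0,I)$ be independent of everything above, and put $x=T_s^{-1}(g,z)$. Then
\[
T_s(x+\xi)=(g^*,\,z+sF\xi).
\]
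Conditioning on $(g^*,\xi)$ shows that the law of this vector is within total variation $E\min(1,s\|F\xi\|)$ of the law of $(g^*,z)$. The law of $\xi$ does not depend on $s$, so we can fix $s$ for which this bound is at most $1/b$. Put
\[
\Sigma_0=T_s^{-1}(T_s^{-1})',\qquad\Sigma_1=T_s^{-1}\operatorname{diag}(2I_m,I_{b-m})(T_s^{-1})'.
\]
A second maximal coupling gives $y\sim N_b(0,\Sigma_1)$ with $P(y\ne x+\xi)\le1/b$.
\end{proof}

We also use a standard property of gross-error neighborhoods; see \citet{cgr}. If $\TV(H_1,H_2)\le\delta$, then $(1-\delta)\max(H_1,H_2)$ has mass at most one. Hence there are $\widetilde H_1$ and $\widetilde H_2$ with
\begin{equation}\label{eq:huber}
(1-\delta)H_1+\delta\widetilde H_1=(1-\delta)H_2+\delta\widetilde H_2.
\end{equation}
Under the hypotheses of the theorem, $h(\epsilon)\asymp\epsilon\log(1/\epsilon)$ and $ph(\epsilon)\ge3$.

\medskip\noindent\emph{Upper bounds.} Take $\eta=1$, and fix $\epsilon_0>\epsilon_1$ and $\delta_0>\delta_1$ with $\epsilon_0+\delta_0<1/2$. A sample from $G\in\mathscr G_{\epsilon,\delta}(\mu,\Sigma)$ can be generated from a normal table by modifying its rows independently. By Hoeffding's inequality, the row and column limits of Assumption \ref{as:cont} fail with probability at most $(p+1)e^{-cn}$. Since $D_q\le p\le n$, this event and the exceptional event of Theorem \ref{thm:upper} contribute at most $C$ to the risk.

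Let $\bar\epsilon$ be the realized fraction of the table that is replaced cellwise. Then $E\bar\epsilon\le\epsilon$, and Jensen's inequality gives $Eh(\bar\epsilon)\le h(\epsilon)$. Applying Theorem \ref{thm:upper}(i) with $\bar\epsilon$ proves both upper bounds.

\medskip\noindent\emph{The cellwise term.} Put $b=\lceil3/\epsilon\rceil$, so that $4\le b\le\min(p,4/\epsilon)$. Take $\lfloor p/b\rfloor$ independent copies of the construction in Lemma \ref{lem:block}, and let the remaining variables be standard normal and unchanged. This gives $p\times p$ matrices $\Sigma_0$ and $\Sigma_1$ with
\[
D_q(\Sigma_1,\Sigma_0)\ge(\log2)^2\lfloor\log_4b\rfloor\lfloor p/b\rfloor\ge c\,ph(\epsilon).
\]
The law $N_p(0,\Sigma_1)$ belongs to both $\mathscr G_{\epsilon,\delta}(0,\Sigma_0)$ and $\mathscr G_{\epsilon,\delta}(0,\Sigma_1)$. By Lemma \ref{lem:chain}(a), $\mathcal R_q\ge D_q(\Sigma_1,\Sigma_0)/8\ge c\,ph(\epsilon)$.

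\medskip\noindent\emph{The sampling term.} We show that $\mathcal R_q\ge c\,p(p/n)^{q/2}$. For bounded $p$ this follows from the cellwise term, so let $p$ be large. There are at least $\exp(cp^2)$ symmetric matrices $\Gamma_i$ with $\|\Gamma_i\|\le1$ and $\|\Gamma_i-\Gamma_j\|_F^2\ge cp$ for $i\ne j$. To obtain them, draw $\exp(c'p^2)$ independent symmetric sign matrices, with $c'$ small. By Hoeffding's inequality, with high probability every pair differs in at least a quarter of the upper triangular entries. With high probability at least half of the matrices have norm at most $C\sqrt p$. Keep these and divide by $C\sqrt p$.

Put $\Sigma_i=I+u\Gamma_i$, where $u=c_1\sqrt{p/n}\le1/8$. The Kullback--Leibler divergence of $N_p(0,\Sigma_i)^{\otimes n}$ from $N_p(0,I)^{\otimes n}$ is at most $nu^2p=c_1^2p^2$. For small $c_1$, Fano's inequality shows that every rule misidentifies a uniformly chosen $i$ with probability at least $1/2$. For $i\ne j$, the eigenvalues of $\Sigma_i\Sigma_j^{-1}$ satisfy $|\log\lambda_k|\le3u$ and $\sum_k\log^2\lambda_k\ge cu^2p$. Hence $D_q(\Sigma_i,\Sigma_j)\ge c\,pu^q$, and Lemma \ref{lem:chain}(a) gives the claim.

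\medskip\noindent\emph{The casewise term.} By Pinsker's inequality, $N_p(0,I)$ and $N_p(0,(1+\delta/\sqrt p)I)$ are within total variation $\delta$. The $D_1$ distance between their covariance matrices is at least $\delta\sqrt p/2$. By (\ref{eq:huber}) and Lemma \ref{lem:chain}(a), $\mathcal R_1\ge c\,\delta\sqrt p$. This gives the term $\sqrt p$ when $\delta=\delta_1$. When $\epsilon\ge p^{-1/2}$, we have $\sqrt p\le ph(\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:lost}}\label{app:lost}

Let $\Sigma_*$ be the orthogonal projection on a generic subspace of dimension $p-m$. All its principal submatrices of order at most $p-m$ are nonsingular. Let $U$ and $V$ be $p\times m$ matrices whose columns are orthonormal and lie in the kernel and in the range of $\Sigma_*$, respectively. This is possible because $2m\le p$. For $s>0$ define
\[
\Sigma_\pm=\Sigma_*\pm s(UV'+VU')+(s^2+s^4)UU',\qquad P_\pm=N_p(0,\Sigma_\pm).
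\]
In a suitable orthonormal basis, $\Sigma_\pm$ consists of an identity block and $m$ blocks
\[
\begin{pmatrix}1&\pm s\\ \pm s&s^2+s^4\end{pmatrix},
\]
so it is positive definite. On each of these blocks, $\Sigma_+\Sigma_-^{-1}$ has determinant $1$ and trace $2+4/s^2$. Thus $K_{2t}(\Sigma_+,\Sigma_-)=2m$ for small $s$. By Lemma \ref{lem:chain}(a), every $\widetilde\Sigma$ then satisfies
\[
K_t(\widetilde\Sigma,\Sigma_+)\ge m\quad\text{or}\quad K_t(\widetilde\Sigma,\Sigma_-)\ge m.
\]
It is therefore enough to find, for small $s$, a single law $G$ that has the required form for both matrices.

Let $\tau_s$ be the largest total variation distance between corresponding marginals of $P_+$ and $P_-$ of dimension at most $p-m$. These marginals have a common nonsingular limit, so $\tau_s\to0$ as $s\to0$.

(a) Let $H_\pm$ be the laws (\ref{eq:icm}) built from $P_\pm$ with the prescribed distribution of $\tilde x$. Conditioning on $B$ gives
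\[
\TV(H_+,H_-)\le P\{\mathrm{Bin}(p,\epsilon)<m\}+\tau_s.
\]
This is less than $\delta$ for small $s$, and (\ref{eq:huber}) provides $G$.

(b) Let $x\sim P_+$. Choose $m$ coordinates uniformly at random, and redraw them from their conditional law under $P_-$ given the other coordinates. The resulting law is within total variation $\tau_s$ of $P_-$. By maximal coupling, there is $y\sim P_-$ with $P(x_j\ne y_j)\le m/p+\tau_s$ for all $j$.

Let $H$ be the law of the vector that equals $y$ with probability $(1/2-\delta)/(1-\delta)$ and equals $x$ otherwise. By the assumption on $m$, condition (\ref{eq:G}) holds for small $s$. Hence
\[
G=(1-\delta)H+\delta P_-=(P_++P_-)/2
\]
belongs to $\mathscr G_{\epsilon,\delta}(0,\Sigma_+)$. By symmetry it also belongs to $\mathscr G_{\epsilon,\delta}(0,\Sigma_-)$. \qed

\subsection{Proof of Proposition \ref{prop:2sgs}}\label{app:2sgs}

Put $r=\lfloor1/\epsilon\rfloor$. Let $F$ be a $p\times r$ matrix with rows of unit length, any $r$ of which are linearly independent. Put $\Sigma_s=FF'+sI$, and let $H_s$ be the law (\ref{eq:icm}) with $x_0\sim N_p(0,\Sigma_s)$ and $\tilde x\sim N_p(0,(1+s)I)$.

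We first bound the probability of thin slabs, uniformly in $s$. Let $u$ be a unit vector. Given $B$, the variable $u'x$ is normal with variance at least
\[
v_B(u)=\|Bu\|^2+\|F'(I-B)u\|^2.
\]
For every $a\in\mathbb R$ and $\gamma>0$ it follows that
\[
H_s\{|u'x-a|\le\gamma\}\le g_\gamma(u):=E\min\{1,\gamma v_B(u)^{-1/2}\}.
\]
If $v_B(u)=0$, then $Bu=0$ and $F'u=0$. The second equation forces $u$ to have at least $r+1$ nonzero entries. So, as $\gamma\downarrow0$, the continuous functions $g_\gamma$ decrease to a limit that is at most $(1-\epsilon)^{r+1}\le1/e$. The compact sets $\{u:g_\gamma(u)\ge0.4\}$ are nested and have empty intersection. Hence there is $\gamma_0>0$, independent of $s$, such that every slab of half-width $\gamma_0$ has $H_s$-probability below $0.4$.

Each univariate marginal of $H_s$ is exactly normal. Proposition 2.1 of \citet{alyz} then shows that the fraction of cells removed by the filter tends to zero almost surely. The scale constraint of the generalized S-estimator is
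\[
\sum_ic_{p_i}\rho(d_i/c_{p_i})=\frac12\sum_ic_{p_i}.
\]
Here $p_i$ is the number of retained cells in row $i$, $d_i$ is the squared Mahalanobis distance computed from those cells, and the $c_k$ are fixed positive constants. Also $\rho\ge0$, and $\rho(z)=1$ for $z\ge1$. It follows that a fraction at least $1/2-o(1)$ of the rows are complete and have $d_i<c_p$. These rows lie in a slab of half-width $\{c_p\lambda_{\min}(\hS_{\mathrm{2SGS}})\}^{1/2}$.

Slabs form a Glivenko--Cantelli class. Almost surely, therefore, $\lambda_{\min}(\hS_{\mathrm{2SGS}})\ge\gamma_0^2/c_p$ for all large $n$. The matrix $\Sigma_s$ has $p-r$ eigenvalues equal to $s$, so $\hS_{\mathrm{2SGS}}\Sigma_s^{-1}$ has at least $p-r$ eigenvalues that are at least $\gamma_0^2/(c_ps)$. Choosing $s<e^{-t}\gamma_0^2/c_p$ completes the proof. \qed

\end{document}
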